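# Large-Margin Halfspaces Need Superlinear ε-Nets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A margin net of a dataset in the unit ball is a subset that comes within distance $\eta$ of every halfspace containing an $\varepsilon$-fraction of the data. Nets of size $O(\varepsilon^{-1}\eta^{-2}\log(1/\varepsilon))$ exist in every dimension. Independent sampling is known to need the logarithm, and we ask whether a careful choice of points can avoid it. We show that it cannot. For all $\varepsilon\le 1/4$ and $\eta\le 1/3$, we construct a dataset on which the upper bound is tight to within a factor $O((\log\log(1/\varepsilon))^2)$. The data lie on a union of heavily overlapping subspaces, arranged so that one correlation test selects each subspace cluster exactly. The same analysis settles the approximability of Euclidean $k$-center when any constant multiple of $k$ centers is allowed: unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the threshold is $\sqrt2$.

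## 1. Introduction

### 1.1 Nets with a Margin

A basic task in learning theory is to replace a dataset by a small subset that exposes every bad classifier. For linear classifiers, the subset must meet every halfspace that holds an $\varepsilon$-fraction of the data. In $\mathbb R^d$, such an *$\varepsilon$-net* can be found with $O((d/\varepsilon)\log(1/\varepsilon))$ points (Haussler and Welzl, 1987), and the logarithm is necessary (Pach and Tardos, 2013).

In high dimensions, a margin takes the place of the dimension. The data lie in the unit ball, and the subset only has to meet each heavy halfspace after its boundary has moved outward by $\eta$. There is always such a subset of size
$$O\!\left(\frac{\log(1/\varepsilon)}{\varepsilon\eta^2}\right); \tag{1}$$
see Bourneuf et al. (2025) and Alon et al. (2026, Sec. 2.1). An orthonormal set gives the lower bound $\Omega(1/(\varepsilon\eta^2))$. Independent sampling can require the logarithm in (1) (Grønlund et al., 2020), but this says nothing about the best subset. The question we study is whether a margin makes nets of size *linear* in $1/\varepsilon$ possible.

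### 1.2 Exact Selection from Overlapping Subspaces

A lower bound needs two properties that seem to conflict. The heavy halfspaces must overlap so richly that no small set meets them all. Yet each must be separated from all remaining points by a fixed gap.

We reconcile the two in a way that has a parallel in subspace clustering. Dyer, Sankaranarayanan and Baraniuk (2013) study *exact feature selection* (EFS), in which a greedy correlation test picks points from a single subspace cluster. Their analysis compares the correlation that a direction in the subspace has with its own cluster against its coherence with outside points. They observe that this requires only *local* incoherence. Points of one cluster may be strongly correlated, and subspaces may have large intersections, provided that the outside points put a bounded share of their energy in those intersections.

Our hard instances have a similar property. Our subspaces overlap so much that every point lies in a huge number of them. Nevertheless, a point outside a subspace has at most half of its energy there, and every cluster is cut off by a halfspace with constant margin.

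### 1.3 Contributions

Our main result (Thm. 2) is the lower bound
$$\Omega\!\left(\frac{1}{\varepsilon\eta^2}\cdot\frac{\log(1/\varepsilon)}{(\log\log(1/\varepsilon))^2}\right).$$
It rules out every bound of the form $f(\eta)/\varepsilon$, and it matches (1) up to the squared double logarithm, a factor that we do not close. We know of no earlier lower bound that is superlinear in $1/\varepsilon$ at a fixed margin.

The proof rests on a general result (Thm. 1): after random labeling, any sufficiently rich system of clusters inherits the covering number of a prescribed hypergraph. As a second application, we show that Euclidean $k$-center is hard to approximate within any factor below $\sqrt2$, even with any constant multiple of $k$ centers (Thm. 3). Greedy selection attains every factor above $\sqrt2$.

### 1.4 Paper Organization

**Section 2** introduces the signal model and the random labeling.

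**Sections 3 and 4** state the results for nets and for clustering, and relate them to earlier work.

**Section 5** discusses consequences and open questions.

**Section 6** contains the proofs.

### 1.5 Notation

Norms are Euclidean unless stated otherwise, $\log$ is to base two, and $[n]=\{1,\dots,n\}$. The indicator vector of a set $\Gamma$ is $\mathbf 1_\Gamma$. A *cover* of a family of sets or tuples is a set that contains an element of each member. The *covering number* is the least size of a cover.

For a sum $Z$ of independent indicators with mean $\mu$, we use the Chernoff bounds $\Pr(Z\ge2\mu)\le e^{-\mu/3}$ and $\Pr(Z\le\mu/2)\le e^{-\mu/8}$.

## 2. Unions of Subspaces from Designs

In this section, we describe how the clusters overlap, realize them on a union of subspaces, and explain how they are thinned.

### 2.1 Designs

**Definition 1.** For $r\ge2$, an *$(r,N)$-design* is a nonempty finite set $F$ with a family $\mathcal E$ of $r$-element subsets, called *blocks*, such that every element lies in exactly $N$ blocks and two distinct blocks share at most one element.

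Every such design satisfies $r|\mathcal E|=N|F|$ and $|F|>N$.

### 2.2 Signal Model

Fix integers $b\ge a\ge2$. Let $F$ be the set of linear maps $f:H\to\mathbb F_2^b$, where $H$ ranges over the linear hyperplanes of $\mathbb F_2^a$. Each linear map $A:\mathbb F_2^a\to\mathbb F_2^b$ defines a block $e_A$, consisting of the restrictions of $A$ to all hyperplanes.

Every $f$ has $2^b$ linear extensions, and two maps that agree on two distinct hyperplanes are equal. We therefore obtain an $(r,N)$-design, the *matrix design*, with
$$r=2^a-1,\qquad N=2^b,\qquad |F|=r\,2^{b(a-1)}\le 2^{ab}.$$

Index the coordinates of a Euclidean space by $\mathbb F_2^a\times\mathbb F_2^b$, and write $\Gamma(\cdot)$ for the graph of a map. Let $\mathcal S_A$ be the subspace of vectors supported on $\Gamma(A)$. Define the unit vectors
$$y_f=2^{-(a-1)/2}\,\mathbf 1_{\Gamma(f)},\qquad w_A=2^{-a/2}\,\mathbf 1_{\Gamma(A)}\in\mathcal S_A .$$
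The points $y_f$ with $f\in e_A$ form the subspace cluster of $\mathcal S_A$.

**Lemma 1 (Exact selection).** *If $f\in e_A$, then $\langle w_A,y_f\rangle=1/\sqrt2$. If $f\notin e_A$, then at most half of the energy of $y_f$ lies in $\mathcal S_A$, and $\langle w_A,y_f\rangle\le1/\sqrt8$.*

In words, the direction $w_A$ selects its own cluster with a gap that depends neither on the size of the cluster nor on the number of subspaces.

### 2.3 Random Labels

A *template* is a nonempty set of tuples $\mathcal T\subseteq[\nu]^\Delta$, where $\nu,\Delta\ge1$. Entries within a tuple may repeat. Given an $(r,N)$-design, give each $f\in F$ an independent label $\phi(f)\in\{0\}\cup[\nu]$ with
$$\Pr(\phi(f)=u)=\frac1{16\nu r}\qquad\text{for each }u\in[\nu].$$
The expected number of elements with a given nonzero label is
$$m=\frac{|F|}{16\nu r}.$$

**Definition 2.** A block is *active* if exactly $\Delta$ of its elements have nonzero labels, and these labels, in some order, form a tuple of $\mathcal T$.

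## 3. Lower Bounds for Margin Nets

In this section, we define margin nets, state the general result for designs, and apply it to the signal model.

### 3.1 Preliminaries

**Definition 3 (Margin net).** Let $X$ be a finite subset of the unit ball. A set $S\subseteq X$ is an *$(\varepsilon,\eta)$-net* if, for every unit vector $w$ and every real $h$ with
$$|\{x\in X:\langle w,x\rangle\ge h\}|\ge\varepsilon|X|,$$
some $x\in S$ satisfies $\langle w,x\rangle\ge h-\eta$.

### 3.2 General Result for Designs

**Theorem 1.** *Let $\mathcal T\subseteq[\nu]^\Delta$ be a template with covering number $s$. Consider an $(r,N)$-design with*
$$r\ge2\Delta,\qquad N\ge\left(2^{35}\nu^6r^4\right)^{r-1}. \tag{2}$$
*With probability at least $0.99$, the following both hold.*

*(i) Each nonzero label is used at most $2m$ times.*

*(ii) Every subset of $F$ that meets all active blocks has at least $sm/16$ elements.*

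The elements whose labels lie in a cover of $\mathcal T$ meet every active block. Thus the active blocks have covering number between $sm/16$ and $2sm$. In words, the design reproduces the covering number of the template, up to the scale $m$ and an absolute constant.

### 3.3 Main Result for Nets

**Theorem 2.** *Let $0<\varepsilon\le1/4$ and $0<\eta\le1/3$, and put $L=\log(1/\varepsilon)$. There is a finite set of unit vectors for which every $(\varepsilon,\eta)$-net has size at least*
$$2^{-19}\cdot\frac1{\varepsilon\eta^2}\cdot\frac{L}{(\log L)^2}.$$

### 3.4 Geometry Underlying the Bound

The clusters of the full signal model are easy to meet. The maps defined on one fixed hyperplane meet all of them, and form only a $1/r$ fraction of the points.

Random thinning destroys such shortcuts. Take the template with one label and one tuple, and keep only the labeled points. Each active cluster then has $\Delta\approx r/2$ points. A linear-size net would use an $O(1/\Delta)$ fraction of the data, whereas Thm. 1 forces a constant fraction. By Lemma 1, moving a boundary outward by a small constant captures no further point, so the margin does not help.

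Since the logarithm of the number of points is $O(r\log^2r)$, the loss $\Delta$ has order $L/(\log L)^2$. Adding directions from about $\eta^{-2}$ orthogonal copies supplies the remaining factor.

### 3.5 Connections to Previous Work

**Nets without a margin.** Superlinear lower bounds are known for abstract set systems (Komlós et al., 1992), for lines in the plane (Alon, 2012), and for halfspaces in $\mathbb R^4$ (Pach and Tardos, 2013). No construction in a fixed dimension $d$ can prove Thm. 2. Indeed, a maximal $\eta$-separated subset is a margin net of size $O(1/\eta)^d$ for every $\varepsilon$.

**Nets with a margin.** Alon et al. (2026, Sec. 2.1) record (1), point out the limitation of independent sampling, and raise the question of optimal sizes for margin nets. That section also contains a net theorem for Hilbert space, their Theorem 2.1. We did not have its full statement, and nothing here depends on it. Any logarithm-free bound under Def. 3 would be incompatible with Thm. 2, so we give an elementary proof with explicit constants.

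**Containers.** Our proof of Thm. 1 uses the container method of Balogh, Morris and Samotij (2015) and Saxton and Thomason (2015). Balogh and Solymosi (2018) introduced the combination of containers and random thinning to bound nets for lines, and Balogh and Samotij (2020) sharpened it. The rule defining the containers in Lemma 2 comes from Campos and Samotij (2024), and we prove the variant that we need. We apply it to element–label pairs. This controls the unlabeled elements of a block as well as the labeled ones, and it permits arbitrary templates.

**The signal model.** The model resembles the block-sparse and bounded-energy models of Dyer et al. (2013). The fact that rank-one differences over $\mathbb F_2$ can be recognized with constant advantage is also familiar in communication complexity; see Göös et al. (2025).

## 4. Clustering with Extra Centers

In this section, we apply Thm. 1 to templates that encode a hard problem.

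### 4.1 The Approximation Threshold

Given a finite set $P\subset\mathbb Q^d$ and an integer $k$, let $\mathrm{OPT}_k$ be the least radius for which $k$ balls cover $P$. The dimension is part of the input. A *$(\rho,B)$-approximation* returns at most $Bk$ centers, anywhere in space, whose balls of radius $\rho\,\mathrm{OPT}_k$ cover $P$.

**Theorem 3.**

*(a) For every integer $B\ge1$, farthest-first traversal with $Bk$ centers is a $(\sqrt{2+2/B},\,B)$-approximation.*

*(b) For all constants $1\le\rho<\sqrt2$ and $B\ge1$, there is no randomized polynomial-time $(\rho,B)$-approximation unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

Part (a) is a routine extension of the analysis of Gonzalez (1985), included to show that (b) is sharp.

The construction also has an unconditional consequence. A *fractional cover* assigns nonnegative weights to balls so that each point lies in balls of total weight at least one.

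**Corollary 1.** *For all $1\le\rho<\sqrt2$ and $B\ge1$, some finite Euclidean point set has a fractional cover by unit balls of total weight $W$, but no cover by at most $BW$ balls of radius $\rho$.*

### 4.2 Connections to Previous Work

Feder and Greene (1988) prove hardness with exactly $k$ centers, already in the plane. In any fixed dimension, that hardness disappears once $B$ is a large enough constant.

Our reduction passes through the problem of covering $r$-sets by their $(r-1)$-subsets, studied by Guruswami and Sandeep (2020). Embedding such problems by indicator vectors follows Cohen-Addad, Karthik and Lee (2022), who use it for $k$-means and $k$-median.

## 5. Discussion

### 5.1 Selecting Training Data

Label every point of the dataset in Thm. 2 as negative. For any training subset below the stated size, some affine classifier fits the subset with margin $\eta$ and misclassifies an $\varepsilon$-fraction of the data. Thus, if a guarantee must hold for every classifier that fits with a margin, curating the training set saves at most a factor $O((\log L)^2)$ over (1) in the worst case. A guarantee for one particular learning rule can be better.

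### 5.2 Other Norms

Thm. 2 extends to every infinite-dimensional normed space, with $w$ ranging over functionals of norm one. By Dvoretzky's theorem, our Euclidean space has a linear embedding that multiplies each norm by a factor in $[1/2,1]$. Each Euclidean unit direction then extends, by the Hahn–Banach theorem, to a functional of norm at most two. An $(\varepsilon,\eta)$-net of the image is therefore an $(\varepsilon,2\eta)$-net of the original set. For $\eta\le1/6$, the lower bound loses only a factor of four.

### 5.3 Open Questions and Future Work

The gap between (1) and Thm. 2 has two sources. One factor $\log L$ comes from the requirement $N\ge r^{\Theta(r)}$ in (2). The other comes from the size $|F|=N^{\Theta(\log r)}$ of the matrix design. We do not know whether either is necessary. It would also be useful to derandomize Thm. 3(b), and to find the best ratio for each fixed $B$.

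## 6. Proofs

### 6.1 Proof of Lemma 1

The energy of $y_f$ in $\mathcal S_A$ is $|\Gamma(f)\cap\Gamma(A)|/2^{a-1}$, and $\langle w_A,y_f\rangle$ equals this energy divided by $\sqrt2$. If $f\in e_A$, the intersection is all of $\Gamma(f)$. Otherwise it is a proper $\mathbb F_2$-subspace of $\Gamma(f)$, so it has at most half as many elements. $\square$

### 6.2 Proof of Theorem 1

We begin with a container lemma. Let $(F,\mathcal E)$ be an $(r,N)$-design, let $\Sigma$ be a finite alphabet, and put $V=F\times\Sigma$. A *pattern* on a block $e$ is a set of the form $\{(f,\sigma_f):f\in e\}$. Suppose that some patterns are declared *forbidden*. Call a subset of $V$ *free* if it contains no forbidden pattern. Subsets of free sets are free.

**Lemma 2.** *Let $0<\delta<1$ and $0<\tau\le1/2$, and suppose that $N\tau^{r-1}\ge1$. One can assign a container $C(T)\subseteq V$ to every free set $T$ so that:*

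*(a) every free set lies in $C(T)$ for some free $T$ with $|T|\le2\tau|V|/\delta$;*

*(b) for every free $T$, at most $\sqrt{2\delta}\,N|V|$ blocks carry a forbidden pattern contained in $C(T)$.*

**Proof of Lemma 2.** Let $R'$ contain each element of $V$ independently with probability $\tau$. Define
$$q(T)=\Pr(T\cup R'\text{ is free}),\qquad C(T)=\{v\in V: q(T\cup\{v\})\ge(1-\delta)q(T)\}.$$
If $T$ is free, then
$$q(T)\ge\Pr(R'=\emptyset)=(1-\tau)^{|V|}\ge e^{-2\tau|V|}. \tag{3}$$

*Part (a).* Given a free set $I$, choose $T\subseteq I$ maximal under inclusion subject to $q(T)\le(1-\delta)^{|T|}$. The empty set satisfies this condition, so $T$ exists. By (3), $|T|\le2\tau|V|/\delta$. Clearly $T\subseteq C(T)$. Any $v\in I\setminus C(T)$ could be added to $T$, contrary to maximality. Hence $I\subseteq C(T)$.

*Part (b).* Let $R$ have the law of $R'$ conditioned on $T\cup R'$ being free. Then $R$ is always free, and
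$$\Pr(v\in R)=\tau\,\frac{q(T\cup\{v\})}{q(T)}\ge(1-\delta)\tau\qquad\text{for }v\in C(T). \tag{4}$$

We can couple the two random sets so that $R\subseteq R'$. To see this, reveal $R$ one element of $V$ at a time. Given any possible history, the next element $v$ belongs to $R$ with probability
$$\frac{\tau\alpha}{\tau\alpha+(1-\tau)\beta}.$$
Here $\alpha$ and $\beta$ are the probabilities that $T\cup R'$ is free, given that $R'$ follows this history and includes or excludes $v$, respectively. Since subsets of free sets are free, $\alpha\le\beta$, and the displayed probability is at most $\tau$. Using one uniform random variable per element to decide both memberships gives the coupling.

Put $D=(R'\setminus R)\cap C(T)$. By (4), $\mathbb E|D|\le\delta\tau|V|$.

From each block counted in (b), choose one forbidden pattern contained in $C(T)$, and call the resulting family $\mathcal K$. Let $Z$ be the number of members of $\mathcal K$ contained in $R'$, and let $Z_v$ be the number of these that contain $v$. None of them is contained in the free set $R$, so each meets $D$. Thus $Z\le\sum_{v\in D}Z_v$.

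At most $N$ members of $\mathcal K$ contain a given $v$, and any two of these intersect only in $v$. Therefore
$$\mathbb EZ_v^2\le N\tau^r+N^2\tau^{2r-1}\le2N^2\tau^{2r-1}.$$
The Cauchy–Schwarz inequality now gives
$$|\mathcal K|^2\tau^{2r}=(\mathbb EZ)^2\le\mathbb E|D|\cdot\sum_{v\in V}\mathbb EZ_v^2\le2\delta N^2|V|^2\tau^{2r},$$
which proves (b). $\square$

We now prove the theorem. Take $\Sigma=\{0\}\cup[\nu]$, so that $|V|\le2\nu|F|$. Forbid exactly those patterns that would make their block active. Set
$$\delta=(16\nu r)^{-2},\qquad\tau=2^{-35}\nu^{-6}r^{-4},\qquad\kappa=\frac{2\tau}{\delta}=2^{-26}\nu^{-4}r^{-2}.$$
By (2), Lemma 2 applies. Let $\mathcal C$ be the family of containers $C(T)$ with $T$ free and $|T|\le\kappa|V|$. This family does not depend on the random labels. Since $\ln(e/\kappa)\le2/\sqrt\kappa$,
$$\ln|\mathcal C|\le\kappa|V|\ln(e/\kappa)\le4\sqrt\kappa\,\nu|F|=\frac m{128}. \tag{5}$$

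For $C\in\mathcal C$, define
$$C_0=\{f:(f,0)\in C\},\qquad M_f(C)=\{u\in[\nu]:(f,u)\notin C\}.$$
Call $C$ *restrictive* if $\sum_{f\in F}|M_f(C)|>s|F|/8$.

**Step 1: if $|F\setminus C_0|\le|F|/(4r)$, then $C$ is restrictive.**

Suppose that $C$ is not restrictive, and choose a uniformly random block $e$. Each element belongs to $e$ with probability $r/|F|$. Hence $e\not\subseteq C_0$ with probability at most $1/4$. By Markov's inequality, $\sum_{f\in e}|M_f(C)|>rs/4$ with probability at most $1/2$. So at least a quarter of the blocks satisfy
$$e\subseteq C_0\qquad\text{and}\qquad\sum_{f\in e}|M_f(C)|\le rs/4 .$$

Fix such a block. At most $s/2$ labels belong to $M_f(C)$ for more than $r/2$ elements $f\in e$. These labels do not cover $\mathcal T$, so some tuple $(u_1,\dots,u_\Delta)\in\mathcal T$ avoids them.

For each $i$, at least $r/2\ge\Delta$ elements $f\in e$ have $(f,u_i)\in C$. We can therefore choose distinct $f_1,\dots,f_\Delta\in e$, one at a time, with $(f_i,u_i)\in C$. Giving the other elements of $e$ the label $0$ produces a forbidden pattern contained in $C$.

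Thus at least $|\mathcal E|/4$ blocks carry such a pattern. But Lemma 2(b) allows at most
$$\sqrt{2\delta}\,N|V|\le\sqrt{2\delta}\cdot2\nu r|\mathcal E|=\frac{\sqrt2}{8}|\mathcal E|<\frac{|\mathcal E|}{4},$$
a contradiction.

**Step 2: the labels are far from every restrictive container.**

For a restrictive $C$, the number of $f$ with $\phi(f)\in M_f(C)$ is a sum of independent indicators with mean greater than $sm/8$. It falls below $sm/16$ with probability at most $e^{-m/64}$. By (5), with probability at least $1-e^{-m/128}$,
$$|\{f:(f,\phi(f))\notin C\}|\ge sm/16\qquad\text{for every restrictive }C\in\mathcal C. \tag{6}$$

Statement (i) fails with probability at most $\nu e^{-m/3}$. Since $|F|>N\ge1/\tau$, we have $m\ge2^{31}\nu$. Hence (i) and (6) hold together with probability at least $0.99$.

**Step 3: (i) and (6) imply (ii).**

Suppose that $S\subseteq F$ meets every active block and that $|S|<sm/16$. The set
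$$I=\{(f,\phi(f)):f\notin S\}$$
is free, because a forbidden pattern in $I$ would give an active block disjoint from $S$. By Lemma 2(a), $I\subseteq C$ for some $C\in\mathcal C$.

An element outside $C_0$ must lie in $S$ or have a nonzero label. Using (i) and $s\le\nu$,
$$|F\setminus C_0|\le3\nu m\le\frac{|F|}{4r}.$$
By Step 1, $C$ is restrictive. Every element counted in (6) then belongs to $S$, so $|S|\ge sm/16$. This is a contradiction. $\square$

### 6.3 Proof of Theorem 2

**Step 1: a base set with constant margin.**

We construct a set $Y$ of $n$ unit vectors and an integer $\Delta\ge1$ such that $\varepsilon n\le1/2$ and the following holds.

$(\ast)$ *For each $S\subseteq Y$ with $|S|<n/32$, there is a unit vector $w$ such that $\langle w,y\rangle\ge1/\sqrt2$ for at least $\Delta$ points $y\in Y$, and $\langle w,y\rangle\le1/\sqrt8$ for every $y\in S$.*

Suppose first that $L\ge352$. Let $a\ge2$ be the largest integer with $22a^22^a\le L$. Take the matrix design with $b=22a2^a$, and put
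$$\nu=1,\qquad\Delta=2^{a-1}-1,\qquad\mathcal T=\{(1,\dots,1)\}.$$
The template has covering number one. Condition (2) holds because $r=2\Delta+1$ and
$$(r-1)\log(2^{35}r^4)\le2^a(35+4a)\le b .$$

Fix a labeling that satisfies Thm. 1, and let $Y=\{y_f:\phi(f)=1\}$. By (ii), there is an active block, so $Y$ is nonempty. By (i),
$$n\le2m\le|F|/2\le2^{ab-1}\le1/(2\varepsilon).$$
If $|S|<n/32\le m/16$, then (ii) gives an active block $e_A$ containing no $f$ with $y_f\in S$. This block has exactly $\Delta$ labeled elements, and Lemma 1 shows that $w=w_A$ satisfies $(\ast)$.

By the choice of $a$, we have $L<44(a+1)^22^a$ and $a+1\le\log L$. Hence
$$\Delta\ge2^{a-2}\ge\frac{L}{176(\log L)^2}. \tag{7}$$

If $2\le L<352$, let $Y$ consist of one unit vector and put $\Delta=1$. Then $\varepsilon n\le1/2$ and $(\ast)$ hold trivially. The outer inequality in (7) also holds, since $L/(\log L)^2\le5$ on this range.

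**Step 2: orthogonal copies.**

Put
$$t=\left\lfloor\frac1{9\eta^2}\right\rfloor\ge\frac1{18\eta^2},\qquad J=\left\lfloor\frac{t\Delta}{\varepsilon n}\right\rfloor\ge2t .$$
Let $X$ be the union of $J$ copies of $Y$ in mutually orthogonal spaces. Then
$$\frac{t\Delta}{2\varepsilon}\le|X|=Jn\le\frac{t\Delta}{\varepsilon}.$$

Let $S\subseteq X$ have fewer than $Jn/64$ points. More than $J/2\ge t$ copies contain fewer than $n/32$ points of $S$. Choose $t$ such copies, and let $w_1,\dots,w_t$ be the vectors that $(\ast)$ supplies in their spaces. Define
$$w=\frac1{\sqrt t}\sum_{i=1}^tw_i,\qquad h=\frac1{\sqrt{2t}}.$$
The vector $w$ has unit norm, and at least $t\Delta\ge\varepsilon|X|$ points satisfy $\langle w,x\rangle\ge h$. On the other hand, since $\eta\le1/\sqrt{9t}$, every $x\in S$ satisfies
$$\langle w,x\rangle\le\frac1{\sqrt{8t}}=h-\frac1{\sqrt{8t}}<h-\eta .$$

Thus $S$ is not an $(\varepsilon,\eta)$-net. By (7), every net has size at least
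$$\frac{Jn}{64}\ge\frac{t\Delta}{128\varepsilon}\ge\frac{1}{128\cdot18\cdot176}\cdot\frac{L}{\varepsilon\eta^2(\log L)^2}.$$
Since $128\cdot18\cdot176<2^{19}$, the theorem follows. $\square$

### 6.4 Proofs of Theorem 3 and Corollary 1

We use a standard inequality. If $x_1,\dots,x_j$ lie within distance $R$ of a point $c$, then
$$\sum_{i,i'}\|x_i-x_{i'}\|^2=2j\sum_i\|x_i-c\|^2-2\Big\|\sum_i(x_i-c)\Big\|^2\le2j^2R^2. \tag{8}$$

**Proof of Theorem 3(a).** Farthest-first traversal repeatedly selects a data point farthest from those already selected. Let $D>0$ be the covering radius after $Bk$ selections; if it is zero, there is nothing to prove. The selected points and the next farthest point are pairwise at distance at least $D$. Some optimal ball contains $B+1$ of them. By (8),
$$(B+1)B\,D^2\le2(B+1)^2\,\mathrm{OPT}_k^2,$$
which is the claim. $\square$

For the lower bounds we use the *grid design*. Its elements are the axis-parallel lines of $[N]^r$, and the block of a grid point $x$ consists of the $r$ lines through $x$. This is an $(r,N)$-design.

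Encode $x$ as
$$z_x=(\mathbf 1_{\{x_1\}},\dots,\mathbf 1_{\{x_r\}})\in\{0,1\}^{rN}.$$
Then $\|z_x-z_{x'}\|^2$ is twice the Hamming distance between $x$ and $x'$. The points of a line in direction $i$ lie in one unit ball, whose center is obtained by replacing the $i$th component with zero. The next lemma gives a converse.

**Lemma 3.** *Let $1\le\rho<\sqrt2$ and $K=\lfloor2/(2-\rho^2)\rfloor$. The grid points whose encodings lie in a given ball of radius $\rho$ are contained in a union of at most $K^2$ lines.*

**Proof of Lemma 3.** Call grid points *separated* if their pairwise Hamming distances are at least two. For $j$ separated points in the ball, (8) gives $4j(j-1)\le2j^2\rho^2$, so $j\le K$.

Take a maximal separated set in the ball. Every other grid point in the ball differs from one of its members in exactly one coordinate. Neighbors of a member $x$ in distinct directions are separated, so the neighbors of $x$ in the ball use at most $K$ directions. Hence at most $K$ lines through each member suffice. $\square$

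**Proof of Theorem 3(b).** We use the following result of Dinur, Guruswami, Khot and Regev (2005). For every fixed $\Delta\ge4$, given a $\Delta$-uniform hypergraph and an integer $s_0\ge1$, it is NP-hard to distinguish covering number at most $s_0$ from covering number at least $(\Delta-2)s_0$.

We may increase $\rho$ to a rational number below $\sqrt2$. Fix $\Delta>32BK^2+2$. Given a hypergraph on $[\nu]$ with at least one edge, order each edge to form a template. Take the grid design with
$$r=2\Delta,\qquad N=(2^{35}\nu^6r^4)^{r-1}.$$
Its size is polynomial in $\nu$, because $r$ is constant. Draw the random labels, and output
$$P=\{z_x:\text{the block of }x\text{ is active}\},\qquad k=\lfloor2s_0m\rfloor .$$
Assume that the conclusions of Thm. 1 hold, which happens with probability at least $0.99$.

If the hypergraph has a cover of size at most $s_0$, then at most $k$ lines carry labels from that cover. These lines contain every grid point with an active block. Thus $\mathrm{OPT}_k\le1$, and a $(\rho,B)$-approximation covers $P$ by at most $Bk$ balls of radius $\rho$.

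If the covering number is at least $(\Delta-2)s_0$, no such cover exists. Otherwise, Lemma 3 would give a set of lines that meets every active block and has size at most
$$K^2Bk\le2BK^2s_0m<\frac{(\Delta-2)s_0m}{16},$$
contrary to Thm. 1(ii).

Running the approximation algorithm and checking whether its centers cover $P$ at radius $\rho$ therefore distinguishes the two cases with bounded error. $\square$

**Proof of Corollary 1.** Choose $\Delta>32BK^2$, and use the same grid design with $\nu=1$ and $\mathcal T=\{(1,\dots,1)\}$. Fix a labeling that satisfies Thm. 1, and define $P$ as above. Give weight $1/\Delta$ to the unit ball of each labeled line. This is a fractional cover of $P$ of total weight $W\le2m/\Delta$. By Thm. 1(ii) and Lemma 3, a cover at radius $\rho$ needs at least $m/(16K^2)>BW$ balls. $\square$

## References

N. Alon. A non-linear lower bound for planar epsilon-nets. *Discrete Comput. Geom.*, 2012.

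N. Alon, S. Hanneke, S. Moran, and T. Waknine. Uniform convergence at optimal rate and scale. arXiv:2610.24336, 2026.

J. Balogh, R. Morris, and W. Samotij. Independent sets in hypergraphs. *J. Amer. Math. Soc.*, 2015.

J. Balogh and W. Samotij. An efficient container lemma. *Discrete Analysis*, 2020.

J. Balogh and J. Solymosi. On the number of points in general position in the plane. *Discrete Analysis*, 2018.

R. Bourneuf, P. Charbit, and S. Thomassé. A dense neighborhood lemma: applications of partial concept classes to domination and chromatic number. Preprint, 2025.

M. Campos and W. Samotij. Towards an optimal hypergraph container lemma. Preprint, 2024.

V. Cohen-Addad, Karthik C. S., and E. Lee. Johnson coverage hypothesis: inapproximability of k-means and k-median in $\ell_p$-metrics. *SODA*, 2022.

I. Dinur, V. Guruswami, S. Khot, and O. Regev. A new multilayered PCP and the hardness of hypergraph vertex cover. *SIAM J. Comput.*, 2005.

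E. L. Dyer, A. C. Sankaranarayanan, and R. G. Baraniuk. Greedy feature selection for subspace clustering. arXiv:1303.4778, 2013.

T. Feder and D. Greene. Optimal algorithms for approximate clustering. *STOC*, 1988.

T. F. Gonzalez. Clustering to minimize the maximum intercluster distance. *Theoret. Comput. Sci.*, 1985.

M. Göös, N. Harms, and A. Riazanov. Equality is far weaker than constant-cost communication. Preprint, 2025.

A. Grønlund, L. Kamma, and K. G. Larsen. Near-tight margin-based generalization bounds for support vector machines. *ICML*, 2020.

V. Guruswami and S. Sandeep. Approximate hypergraph vertex cover and generalized Tuza's conjecture. Preprint, 2020.

D. Haussler and E. Welzl. ε-nets and simplex range queries. *Discrete Comput. Geom.*, 1987.

J. Komlós, J. Pach, and G. Woeginger. Almost tight bounds for ε-nets. *Discrete Comput. Geom.*, 1992.

J. Pach and G. Tardos. Tight lower bounds for the size of epsilon-nets. *J. Amer. Math. Soc.*, 2013.

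D. Saxton and A. Thomason. Hypergraph containers. *Invent. Math.*, 2015.
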